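# On the slowest possible divergence of deconvolution estimators under a misspecified error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister (2004) showed that the mean integrated squared error of a deconvolution kernel estimator can tend to infinity if the assumed error density is smoother than the true one. We consider Sobolev balls of densities of smoothness $\beta$. Under a decay condition on the ratio of the two error transforms and its first two derivatives, we prove this divergence for every estimator that is consistent for all band-limited densities under the assumed error. We then find the slowest possible divergence among the estimators that resolve frequencies up to $\omega_n$ under the assumed error. Suppose that the ratio behaves regularly like $e^{i\pi\theta/2}t^{-\gamma}$, with $\gamma>\beta$ and $|\theta|\le2$, and that $\omega_n$ satisfies a mild variance condition. Then the optimal order is $\omega_n^\kappa$ with
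$$\kappa=\min\{2(\gamma-\beta),\ 1,\ \gamma+(1-|\theta|)_+\},$$
up to a logarithm in two boundary cases. For rough densities it can therefore depend on the phase of the ratio. One explicit estimator attains these orders without using the true error density.

## 1 Introduction

In density deconvolution one observes $Y_j=X_j+\varepsilon_j$, $j=1,\dots,n$, where all $X_j$ and $\varepsilon_j$ are independent. The $X_j$ have the density $f$ of interest and the errors have a density $g$. Optimal rates for known $g$ go back to Carroll and Hall (1988) and Fan (1991). An unknown $g$ can be estimated from additional data (Neumann (1997), Johannes (2009)). It can also be estimated from the $Y_j$ if $f$ and $g$ are restricted so that the model is identifiable (Matias (2002), Butucea and Matias (2005), Schwarz and Van Bellegem (2010)).

Meister (2004) asked what happens if a wrong density $\tilde g$ is used instead. Write $\psi_u(t)=\int e^{itx}u(x)\,dx$. He considered kernel estimators whose Fourier weight is bounded by one and which are uniformly consistent on a class $\mathcal F$ under $\tilde g$. He proved that their maximal mean integrated squared error (MISE) under $g$ tends to
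$$d_{\mathcal F}(g,\tilde g)=\frac1{2\pi}\sup_{f\in\mathcal F}\int\Big|\frac{\psi_g(t)}{\psi_{\tilde g}(t)}-1\Big|^2|\psi_f(t)|^2\,dt .$$
This limit can be infinite, for instance if a double exponential error is taken for a normal one, or if a normal variance is overstated. Later work includes simulations by Comte, Rozenholc and Taupin (2006), a small-error analysis by Delaigle (2008), and a study of finite normal mixtures by Serov, Balanov and Bendory (2026). Delaigle and Van Keilegom (2021) give a survey.

Meister's theorem concerns estimators that are linear in the empirical distribution. A nonlinear estimator might notice the misspecification, for example because the deconvolved function becomes negative. We determine how much can be gained in this way. We know of no earlier result on the optimal speed of divergence over all estimators.

Section 2 contains the main results. The divergence cannot be avoided (theorem 1), but it can often be slowed down, and we give the optimal order (theorems 2 and 3). Section 3 reduces these results to two extremal problems for nonnegative functions. Section 4 treats Meister's examples and some new ones. For an assumed normal error, the kernel estimator diverges like a power of $n$, while the optimal order is $\sqrt{\log n}$. Section 5 draws conclusions, and section 6 contains the proofs.

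Several ingredients are classical. Bounding the risk in one model under a constraint in another is in the spirit of Brown and Low (1996). The passage from a supremum to a single density follows the pattern of slow-rate results such as Devroye (1983). Positivity is used to exclude overstated variances by Schwarz and Van Bellegem (2010). Lemma 4(a) is a version of Wiener's argument for functions with nonnegative Fourier coefficients; see Shapiro (1975).

## 2 Asymptotic behaviour

Throughout, $\psi_g$ and $\psi_{\tilde g}$ have no real zeros, and
$$r=\psi_{\tilde g}/\psi_g .$$
We write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$, $u_\pm=\max(\pm u,0)$, and
$$\|u\|_\beta^2=\frac1{2\pi}\int(1+t^2)^\beta|\psi_u(t)|^2\,dt .$$
Fix $\beta\ge0$ and $R>0$, and let $\mathcal F$ be the set of all densities with $\|f\|_\beta\le R$. Let $\mathcal B_\omega$ be the set of all densities whose Fourier transform vanishes outside $[-\omega,\omega]$. A density is *band-limited* if it lies in some $\mathcal B_\omega$.

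An estimator $T_n$ is any measurable $L_2(\mathbb R)$-valued function of the data. Its maximal MISE is
$$\mathcal R_n(T_n,g)=\sup_{f\in\mathcal F}E_{f,g}\|T_n-f\|^2 .$$
Unless stated otherwise, the positive constants $c,C$ may depend on $g,\tilde g,\beta,R$. The sign $\asymp$ denotes inequalities in both directions up to such constants.

**Theorem 1** *Let $r$ be twice continuously differentiable for large $t$, with*
$$|r(t)|+|r'(t)|+|r''(t)|=o(t^{-\beta}),\qquad t\to\infty .$$
*Let $(T_n)$ be any estimators such that $\|T_n-h\|\to0$ in $P_{h,\tilde g}$-probability for every band-limited density $h$. Then $\mathcal R_n(T_n,g)\to\infty$. Moreover, there is an $f\in\mathcal F$ with $\limsup_nE_{f,g}\|T_n-f\|^2=\infty$.*

Consistency alone forces no particular speed, since a consistent estimator can be projected onto an $L_2$-ball whose radius grows very slowly. So we need a quantitative requirement under $\tilde g$. We say that $T_n$ *has resolution $\omega$* if
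$$E_{h,\tilde g}\|T_n-h\|^2\le1+\tfrac1{16}\|h\|^2\qquad\text{for all }h\in\mathcal B_\omega. \tag{2.1}$$
The usual risk bounds imply this. Suppose that $\omega_n\to\infty$ and that, for some $s,K>0$, the MISE at every density $h$ is at most $K(1+\|h\|_s^2)\omega_n^{-2s}$. Since $\|h\|_s^2\le(1+\omega^2)^s\|h\|^2$ on $\mathcal B_\omega$, the estimator then has resolution $c\omega_n$ for large $n$, with $c=c(s,K)$.

Now fix a sequence $\omega_n\to\infty$ such that
$$V_n:=\frac1{2\pi n}\int_{-2\omega_n}^{2\omega_n}|\psi_{\tilde g}(t)|^{-2}\,dt=o(1/\log n). \tag{2.2}$$
The quantity to be determined is
$$\mathcal M_n(g)=\inf\{\mathcal R_n(T_n,g):\ T_n\text{ has resolution }\omega_n\}.$$
The estimators in this infimum may depend on $g$, $\beta$ and $R$.

Our own estimator depends on none of these. Consider the kernel estimators
$$\frac1{2\pi}\int e^{-itx}L(t)\,\frac1n\sum_{j=1}^n\frac{e^{itY_j}}{\psi_{\tilde g}(t)}\,dt. \tag{2.3}$$
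Let $\hat f_n$ be the one with $L=1_{[-\omega_n,\omega_n]}$, and let $\hat u_n$ be the one with $L(t)=(1-|t|/(2\omega_n))_+$. If $\tilde g$ is correct, the expectation of $\hat u_n$ is nonnegative. We define
$$f_n^*=\frac{\hat f_n}{\max\{1,\|(\hat u_n)_-\|\}}. \tag{2.4}$$

**Lemma 1** *Under $\tilde g$, the MISEs of $f_n^*$ and $\hat f_n$ differ by $O(n^{-k})$ for every $k$, uniformly over all square integrable densities. In particular, $f_n^*$ is consistent under $\tilde g$ for each of these densities, and it has resolution $\omega_n$ for large $n$.*

Hence $\mathcal M_n(g)\le\mathcal R_n(f_n^*,g)$ for large $n$.

For two ordinary smooth error densities we use the following condition. For large $t>0$,
$$r(t)=e^{iat}\big(c_0e^{i\pi\theta/2}t^{-\gamma}+z(t)\big),\qquad z^{(j)}(t)=O(t^{-\gamma-\epsilon-j}),\quad j=0,1,2, \tag{2.5}$$
where $z$ is twice continuously differentiable, $a\in\mathbb R$, $c_0>0$, $|\theta|\le2$ and $0<\epsilon<1$. It holds for any two densities from the gamma, double exponential and bilateral gamma families, with arbitrary locations and scales. Put
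$$\kappa_1=2(\gamma-\beta),\qquad\kappa_2=\min\{1,\ \gamma+(1-|\theta|)_+\},\qquad\kappa=\min\{\kappa_1,\kappa_2\}.$$

**Theorem 2** *Assume (2.2). The following holds for all large $n$.*

*(a) For every $g$ we have $\mathcal R_n(f_n^*,g)\le C\omega_n$, with $C$ independent of $g$. If $r$ is twice continuously differentiable for large $t$ and $r,r',r''$ decay faster than every power of $t$, then $\mathcal M_n(g)\ge c\,\omega_n$.*

*(b) Let (2.5) hold with $\gamma>\beta$. If $\gamma\ne1$ and $\kappa_1\ne\kappa_2$, then*
$$c\,\omega_n^\kappa\le\mathcal M_n(g)\le\mathcal R_n(f_n^*,g)\le C\omega_n^\kappa .$$
*If $\gamma=1$ or $\kappa_1=\kappa_2$, the same holds with $c\,\omega_n^\kappa/\log\omega_n$ on the left.*

If (2.5) holds with $\gamma\le\beta$, then $d_{\mathcal F}(g,\tilde g)$ is finite and $\hat f_n$ itself has bounded risk. So under (2.5), Meister's criterion $d_{\mathcal F}=\infty$ is exactly the criterion for the divergence of all estimators that are consistent in the sense of theorem 1.

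The three terms in $\kappa$ have different origins. The term $2(\gamma-\beta)$ is the exponent of $\hat f_n$. The term $1$ appears because a function that passes for a density under $\tilde g$ must be nonnegative. The last term appears because this function and the true density must both be nonnegative. It can be smaller than both other terms only if $\beta<1/2$.

The estimator $f_n^*$ remains optimal in many cases where $r$ has no asymptotic shape. For a probability measure $\lambda$ put
$$Q_\lambda(\omega)=\frac1{2\omega}\int_{-\omega}^\omega|\psi_\lambda(t)|^2\,dt .$$

**Theorem 3** *Assume (2.2). The following holds for all large $n$.*

*(a) Let $\beta>1/2$. Let $r$ be continuously differentiable, with $|r'(t)|\le K|r(t)|$ and $|r(t)|\le K(1+t^2)^{-\beta/2}$ for some $K$ and all $t$. Then*
$$1+\mathcal R_n(f_n^*,g)\asymp1+\mathcal M_n(g).$$

*(b) Let $\beta=0$ and $\tilde g=g*\lambda$ for a probability measure $\lambda$. Then*
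$$1+\mathcal R_n(f_n^*,g)\asymp1+\mathcal M_n(g)\asymp1/Q_\lambda(\omega_n).$$
*If $\lambda$ has an atom, $\mathcal R_n(f_n^*,g)$ is bounded. If it has none, the conclusions of theorem 1 hold for all estimators considered there.*

## 3 The quantities $\Delta$ and $\Gamma$

We call $(f,\tilde f)$ a *twin pair* if $f\in\mathcal F$, $\tilde f$ is a band-limited density, and $f*g=\tilde f*\tilde g$. For such a pair the misspecification leaves no trace in the data. Define
$$\Delta(\omega)=\sup\{\|\tilde f\|^2:\ (f,\tilde f)\text{ is a twin pair},\ \tilde f\in\mathcal B_\omega\},$$
with $\sup\emptyset=0$. This function is nondecreasing, and $\Delta(\omega)\le\omega/\pi$.

For the upper bounds we relax the positivity of $\tilde f$. Write
$$[u]_\omega^2=\frac1{2\pi}\int_{-\omega}^\omega|\psi_u(t)|^2\,dt .$$
Call a real $u\in L_2(\mathbb R)$ *admissible* if $\psi_u$ has compact support and $r\psi_u=\psi_h$ for some $h\in\mathcal F$. Define
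$$\Gamma(\omega)=\sup\Big\{\frac{[u]_\omega^2}{(1+\|u_-\|)^2}:\ u\text{ admissible}\Big\}.$$
Neither quantity changes if $g$ is translated or if both error densities are reflected. When bounding them under (2.5), we therefore assume $a=0$ and $\theta\ge0$.

**Lemma 2** *(a) For large $n$, with $C$ depending only on $R$,*
$$\tfrac1{32}\Delta(\omega_n)-\tfrac12(1+R^2)\le\mathcal M_n(g)\le\mathcal R_n(f_n^*,g)\le C(1+\Gamma(\omega_n)).$$

*(b) If $\Delta$ is unbounded, the conclusions of theorem 1 hold for all estimators considered there.*

*(c) If $\Delta$ is unbounded and $0<\eta_n\to0$, there is one $f\in\mathcal F$ with the following property. Whenever $T_n$ has resolution $\omega_n$ for all large $n$, we have $E_{f,g}\|T_n-f\|^2\ge\eta_n\Delta(\omega_n)$ for infinitely many $n$.*

By (c), the lower bounds of theorem 2 hold along a subsequence at a fixed density, up to a factor that tends to zero arbitrarily slowly.

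The next lemma turns signed solutions into twin pairs. Let $W(u)=\sum_{k\in\mathbb Z}\operatorname{ess\,sup}_{[k,k+1]}|u|$.

**Lemma 3** *Let $m$ be a probability measure, and let $u\in L_1(\mathbb R)$ be real with $\psi_u=r\psi_m$ and $W(u_-)<\infty$. Then for $\omega\ge1$,*
$$\Delta(\omega)\ge c\,\frac{\int_{|t|\le\omega/2}|\psi_m(t)|^2\,dt}{1+W(u_-)^2+\int_{|t|\le\omega}(1+t^2)^\beta|\psi_u(t)|^2\,dt},$$
*where $c$ depends only on $\tilde g,\beta,R$.*

**Lemma 4** *(a) There is an absolute constant $C_0$ such that, for every probability measure $\lambda$, every real $u\in L_2(\mathbb R)$ and every $\omega>0$,*
$$[u]_\omega^2\le\frac{C_0}{Q_\lambda(\omega)}\big(\|u*\lambda\|^2+\|u_-\|^2\big).$$

*(b) Put $H(\omega)=R^2\sup_{|t|\le\omega}(1+t^2)^{-\beta}|r(t)|^{-2}$. Then $\Gamma(\omega)\le H(\omega)$, and*
$$\Gamma(\omega)\le3C_0\,\frac\omega s\,(1+H(s))\qquad\text{for }0<s\le\omega .$$

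*(c) If (2.5) holds with $\gamma>0$, then $\Gamma(\omega)\le C\omega^{\gamma+(1-|\theta|)_+}$ for $\omega\ge1$.*

## 4 Choice of the error density

From now on, $p\in\mathcal B_1$ is a fixed Schwartz density with $\|p\|_\beta\le R/2$. To obtain one, square a real Schwartz function with compactly supported transform, normalize it and spread it out sufficiently.

For comparison we record the behaviour of $\hat f_n$. For a small fixed $\eta>0$ and large $n$, the density $p(x)\{1+\eta\omega_n^{-\beta}\cos((\omega_n-1)x)\}$ belongs to $\mathcal F$. The bias at this density gives
$$\mathcal R_n(\hat f_n,g)^{1/2}\ge c\,\omega_n^{-\beta}\min_{\omega_n-2\le t\le\omega_n}|r(t)|^{-1}-R. \tag{4.1}$$

**(a) A normal density is assumed and the error is double exponential.** Here $r(t)=(1+t^2)e^{-t^2/2}$. Take $\omega_n=b\sqrt{\log n}$ with $0<b<1/2$. This satisfies (2.2) and gives the usual rate $(\log n)^{-\beta}$ under $\tilde g$. By (4.1), the risk of $\hat f_n$ under $g$ is at least $n^{b^2-o(1)}$. By theorem 2(a),
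$$\mathcal M_n(g)\asymp\mathcal R_n(f_n^*,g)\asymp\sqrt{\log n}.$$

**(b) A normal variance is overstated.** In this case we can also determine the dependence on the size of the mistake.

**Theorem 4** *Let $\beta>0$, $\tilde g=N(0,1)$ and $g=N(0,1-\delta)$, and assume (2.2). Then for all large $n$, uniformly in $0<\delta\le1/2$,*
$$1+\mathcal M_n(g)\asymp1+\mathcal R_n(f_n^*,g)\asymp1+\omega_n\sqrt{\frac\delta{\log(1/\delta)}} .$$

Let $\omega_n=b\sqrt{\log n}$ as in (a), and let $\delta=\delta_n$. Then estimators with resolution $\omega_n$ can have bounded risk if and only if $\delta_n=O(\log\log n/\log n)$.

**(c) A double exponential density is assumed and the error is skewed.** Let $\psi_{\tilde g}(t)=(1+t^2)^{-1}$, let $\beta<1/2$, and let
$$\psi_g(t)=(1-it)^{-3/4-\tau/2}(1+it)^{-3/4+\tau/2},\qquad0\le\tau\le3/2 .$$
The error is a difference of independent gamma variables. It is symmetric for $\tau=0$ and a rescaled $\chi_3^2$ variable for $\tau=3/2$.

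The modulus $|\psi_g(t)|=(1+t^2)^{-3/4}$ does not depend on $\tau$, and the risk of $\hat f_n$ is of order $\omega_n^{1-2\beta}$ for every $\tau$. But (2.5) holds with $\gamma=1/2$ and $\theta=-\tau$, so
$$\kappa=\min\{1-2\beta,\ \tfrac12+(1-\tau)_+\}.$$
For $\beta=0$, the optimal exponent takes every value in $[1/2,1]$ as $\tau$ varies.

**(d) An avoidable divergence.** Let $\beta=0$ and $\tilde g=g*\lambda$, where $\lambda$ is uniform on $\{0,1,\sqrt2\}$. Then $r(t)=(1+e^{it}+e^{i\sqrt2t})/3$. This function is Lipschitz, and it has no real zero because $\sqrt2$ is irrational. By Kronecker's theorem, $r(t_k)\to0$ for some $t_k\to\infty$.

Hence the integral of $|r|^{-2}$ over $[t_k-\eta,t_k+\eta]$ tends to infinity for each $\eta>0$. The densities $p(x)(1+\cos t_kx)\in\mathcal F$ now show that $d_{\mathcal F}(g,\tilde g)=\infty$ and $\mathcal R_n(\hat f_n,g)\to\infty$. Yet $\mathcal R_n(f_n^*,g)$ is bounded by theorem 3(b). So the hypothesis of theorem 1 cannot be replaced by $d_{\mathcal F}(g,\tilde g)=\infty$.

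## 5 Consequences

- Meister recommends the double exponential density over the normal one, and a small normal variance over a large one. In the recommended direction $1/r$ is bounded, and so is the risk of $\hat f_n$. In the other direction the maximal risk over $\mathcal F$ diverges for every estimator that is consistent for all band-limited densities. So the recommendations are not tied to kernel methods.
- The correction (2.4) costs asymptotically nothing if $\tilde g$ is right. If $\tilde g$ is wrong, it gives the slowest possible divergence in the cases of theorems 2 to 4, apart from a logarithm in the boundary cases of theorem 2(b).
- The moduli $|\psi_g|$ and $|\psi_{\tilde g}|$ do not determine the unavoidable effect of a misspecification. For rough target densities, the skewness of the error matters as well.

The lower bounds concern full Sobolev balls of densities. They need not hold for smaller classes on which the misspecification can always be detected.

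## 6 Proofs

Let $F_\omega$ be the Fejér density, with transform $(1-|t|/\omega)_+$. For $b\ge0$, let $G_b$ and $\check G_b$ be the gamma law and its reflection, with transforms $(1-it)^{-b}$ and $(1+it)^{-b}$. Note that
$$(1\mp it)^{-b}=e^{\pm i\pi b/2}\,t^{-b}\,(1\pm i/t)^{-b},\qquad t>0,\ b\in\mathbb R. \tag{6.1}$$

We use two theorems of Wiener; see Katznelson (2004).

- For every probability measure $\lambda$, $Q_\lambda(\omega)\to\sum_x\lambda(\{x\})^2$ as $\omega\to\infty$.
- If $g$ is integrable and $\psi_g$ has no zero on a compact set, then $1/\psi_g$ agrees on this set with the transform of an integrable function.

By the second theorem, for $\chi\in C_c^\infty(\mathbb R)$ we have $r\chi=\psi_v$ with $v\in L_1(\mathbb R)$. Since $v=v*\varphi$ for a Schwartz function $\varphi$,
$$W(v)\le2\|v\|_{L_1}W(\varphi)<\infty. \tag{6.2}$$

Finally, put $N=\hat u_n-E\hat u_n$. The estimator $\hat u_n$ is a mean of $n$ independent terms of squared norm at most $nV_n$. Hence $E\|N\|^2\le V_n$ for every $f$ and $g$.

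**Proof of lemma 1:**

Under $(h,\tilde g)$ we have $E\hat u_n=F_{2\omega_n}*h\ge0$, so $\|(\hat u_n)_-\|\le\|N\|$. Changing one observation changes $\|N\|$ by at most $2(V_n/n)^{1/2}$. For $V_n\le1/4$, the bounded differences inequality (McDiarmid (1989)) gives
$$P(f_n^*\ne\hat f_n)\le P(\|N\|>E\|N\|+\tfrac12)\le e^{-1/(8V_n)} .$$
The transforms of both estimators vanish outside $[-\omega_n,\omega_n]$. The squared norms of both estimators are at most $nV_n$, and so is $[h]_{\omega_n}^2$. Hence the two losses differ by at most $4nV_n$, and the MISEs differ by at most $4nV_ne^{-1/(8V_n)}$. This is $O(n^{-k})$ by (2.2).

The remaining claims follow because the MISE of $\hat f_n$ is at most $V_n+\|h\|^2-[h]_{\omega_n}^2$. ■

**Proof of lemma 2:**

*Upper bound in (a).* Under $(f,g)$, the function $u=E\hat u_n$ is admissible, with $h=F_{2\omega_n}*f$. Put $D=\max\{1,\|(\hat u_n)_-\|\}$. Then $\|u_-\|\le D+\|N\|$, so
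$$\|\hat f_n\|\le2[\hat u_n]_{\omega_n}\le2\,\Gamma(\omega_n)^{1/2}(1+D+\|N\|)+2\|N\| .$$
Division by $D$ gives $\|f_n^*\|\le2\Gamma(\omega_n)^{1/2}(2+\|N\|)+2\|N\|$. Now use $\|f\|\le R$ and $E\|N\|^2\le V_n\le1$.

*Lower bounds for the maximal risk.* Let $\tilde f$ be a band-limited density with $\|\tilde f\|^2\ge16(1+R^2)$, and consider the event
$$A=\{\|T_n-\tilde f\|\le\|\tilde f\|/2\}.$$
On $A$ we have $\|T_n-f\|\ge\|\tilde f\|/4$ for every $f\in\mathcal F$. If $T_n$ has resolution $\omega$ and $\tilde f\in\mathcal B_\omega$, Markov's inequality gives
$$P_{\tilde f,\tilde g}(A)\ge1/2. \tag{6.3}$$
For estimators as in theorem 1, (6.3) holds for all large $n$.

If $(f,\tilde f)$ is a twin pair, then $P_{f,g}=P_{\tilde f,\tilde g}$, and (6.3) implies $\mathcal R_n(T_n,g)\ge\|\tilde f\|^2/32$. This proves the lower bound in (a) and the claim $\mathcal R_n(T_n,g)\to\infty$ in (b).

*A single density.* Start with any twin pair $(f_0,\tilde f_0)$ and $n_0=1$. We choose twin pairs $(f_k,\tilde f_k)$ and integers $n_k>n_{k-1}$ recursively. Put $e_k=2^{-k-2}/n_{k-1}$ and
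$$\tilde f^{(k)}=\tilde f_0+\sum_{j=1}^ke_j(\tilde f_j-\tilde f_0),\qquad f=f_0+\sum_{j=1}^\infty e_j(f_j-f_0).$$
These are convex combinations. So $f\in\mathcal F$, and $\tilde f^{(k)}$ is a band-limited density with $\tilde f^{(k)}\ge e_k\tilde f_k$.

The total variation distance between $f*g$ and $\tilde f^{(k)}*\tilde g$ is at most $\sum_{j>k}e_j\le1/(4n_k)$. For samples of size $n_k$ it is therefore at most $1/4$. Suppose that $\|\tilde f^{(k)}\|^2\ge16(1+R^2)$ and that (6.3) holds for $\tilde f^{(k)}$ at $n=n_k$. Then $P_{f,g}(A)\ge1/4$, and so
$$E_{f,g}\|T_{n_k}-f\|^2\ge e_k^2\|\tilde f_k\|^2/64 .$$

For (b), first choose the pair with $e_k^2\|\tilde f_k\|^2\ge16k(1+R^2)$. Then choose $n_k$ so large that (6.3) holds for $\tilde f^{(k)}$.

For (c), first choose $n_k$ so large that $\tilde f_0,\dots,\tilde f_{k-1}\in\mathcal B_{\omega_{n_k}}$ and
$$e_k^2\ge128\,\eta_{n_k},\qquad e_k^2\Delta(\omega_{n_k})\ge32(1+R^2).$$
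Then choose the pair with $\tilde f_k\in\mathcal B_{\omega_{n_k}}$ and $\|\tilde f_k\|^2\ge\Delta(\omega_{n_k})/2$. These choices do not involve the estimator. ■

**Proof of lemma 3:**

Choose $l$ with $\int_{-l}^l\tilde g\ge1/2$, and a nonnegative $\chi\in C_c^\infty(\mathbb R)$ with $\chi\ge2$ on $[-l,l+1]$. Put
$$w=\sum_ka_k\chi(\cdot-k),\qquad a_k=\operatorname{ess\,sup}_{[k,k+1]}u_- .$$
Then $w*\tilde g\ge u_-$ almost everywhere, and $\|w\|_{L_1}+\|w\|_\beta\le CW(u_-)$.

Let $M=1+\|w\|_{L_1}$ and $0<\eta\le1/M$. Define
$$f=\eta F_\omega*(u+w*\tilde g)+(1-\eta M)\,p*\tilde g,$$
$$\tilde f=\eta F_\omega*(m+w*g)+(1-\eta M)\,p*g .$$
Since $\int u=1$, both are densities in $\mathcal B_\omega$. Since $u*g=m*\tilde g$, we have $f*g=\tilde f*\tilde g$. Further,
$$\|f\|_\beta\le\eta\big(\|F_\omega*u\|_\beta+CW(u_-)\big)+R/2 .$$
So $(f,\tilde f)$ is a twin pair if $\eta=c/(1+W(u_-)+\|F_\omega*u\|_\beta)$ with a small $c$. Finally, $\|\tilde f\|\ge\eta\|F_\omega*m\|$ by positivity, and $\psi_{F_\omega}\ge1/2$ on $[-\omega/2,\omega/2]$. ■

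**Proof of lemma 4:**

ad (a): Let $I_j=[j/\omega,(j+1)/\omega)$, $q=\sum_j\lambda(I_j)^2$ and $k=\omega1_{I_0}$. We have $|\psi_k|^2\ge1/2$ on $[-\omega,\omega]$. Hence
$$\frac\omega{2\pi}Q_\lambda(\omega)\le\|\lambda*k\|^2\le\omega\sum_j\big(\lambda(I_{j-1})+\lambda(I_j)\big)^2\le4\omega q .$$

Next, $\lambda*1_{[0,2/\omega]}\ge\sum_j\lambda(I_j)1_{I_{j+1}}$. Convolve this inequality with $\omega u_+$, take squared norms and drop the cross terms, which are nonnegative. This gives
$$4\|u_+*\lambda\|^2\ge q\,\|u_+*k\|^2\ge\frac{Q_\lambda(\omega)}{16\pi}[u_+]_\omega^2 .$$
The claim follows from $u_+=u+u_-$, the triangle inequality and $Q_\lambda\le1$.

ad (b): An admissible $u$ satisfies $[u]_\omega^2\le H(\omega)$, because $\psi_u=\psi_h/r$. For the second bound apply (a) with $\lambda=F_s$. Here $Q_\lambda(\omega)=s/(3\omega)$ and $\|u*F_s\|^2\le[u]_s^2\le H(s)$.

ad (c): Let $u$ be admissible and put $B=1+\|u_-\|$. For every probability measure $\nu$ we have $h*\nu\ge0$. Therefore
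$$\frac1{2\pi}\int\operatorname{Re}(r\psi_\nu)\,|\psi_u|^2\,dt=\int(h*\nu)\,u\,dx\ge-R\|u_-\| .$$
The first integrand is even, and its modulus is at most $1/|r|$. So for each fixed $T\ge1$,
$$-\int_T^\infty\operatorname{Re}(r\psi_\nu)\,|\psi_u|^2\,dt\le C_TB, \tag{6.4}$$
with $C_T$ independent of $\nu$ and $u$.

We now choose $\nu$ so that $r\psi_\nu$ is turned into the left half-plane. Put
$$b=(1-\theta)_+,\qquad k=\gamma+b,\qquad\phi=\pi(\theta+b)/2\in[\pi/2,\pi].$$

First take $\nu=G_{b+\epsilon}$. By (2.5) and (6.1), $r\psi_\nu\sim c_0e^{i(\phi+\pi\epsilon/2)}t^{-k-\epsilon}$. Since $0<\epsilon<1$, we have $\cos(\phi+\pi\epsilon/2)<0$. For a large fixed $T$, (6.4) yields
$$\int_T^\infty t^{-k-\epsilon}|\psi_u|^2\,dt\le CB. \tag{6.5}$$

Next, for $s\ge T$, take the probability measure with $\psi_\nu(t)=(1-it)^{-b}(1-it/s)^{-1}$. Writing $y=t/s$, we have
$$\operatorname{Re}(r\psi_\nu)(t)\le c_0t^{-k}\,\frac{\cos\phi-y\sin\phi}{1+y^2}+Ct^{-k-\epsilon},\qquad t\ge T,$$
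with $C$ independent of $s$. The fraction is nonpositive for all $y\ge0$, and it is at most $-1/5$ for $1\le y\le2$. Thus (6.4) and (6.5) give
$$\int_s^{2s}|\psi_u|^2\,dt\le CBs^k .$$
Sum this over those $s=T,2T,4T,\dots$ that do not exceed $\omega$, and add $[u]_T^2\le H(T)$. We obtain $[u]_\omega^2\le CB\omega^k$. ■

**Proof of theorem 1:**

For an integer $J\ge1$ and $s\ge2$ define
$$m(x)=p(x)\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{ijsx}. \tag{6.6}$$
The sum is a Fejér kernel, so $m\ge0$. The transform of $m$ is $\sum_j(1-|j|/J)\psi_p(t-js)$, and the terms of this sum do not overlap. Hence $m\in\mathcal B_{Js}$ and $\|m\|^2\ge\frac23J\|p\|^2$.

Fix $s_0\ge2$ such that $r$ is twice continuously differentiable on $[s_0-1,\infty)$, and let $s\ge s_0$. Put
$$\varrho(t)=\sup_{|\tau-t|\le1}\big(|r(\tau)|+|r'(\tau)|+|r''(\tau)|\big).$$
Let $u_j$ have the transform $r(t)\psi_p(t-js)$. By (6.2), $W(u_0)<\infty$. For $j\ne0$ we have
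$$(1+x^2)|u_j(x)|\le\frac1{2\pi}\int\big(|\psi_{u_j}|+|\psi_{u_j}''|\big)\,dt\le C\varrho(|j|s).$$
Thus $W(u_j)\le C\varrho(|j|s)$. Also $\|u_j\|_\beta\le C(|j|s)^\beta\varrho(|j|s)$.

The function $u=\sum_{|j|<J}(1-|j|/J)u_j$ is real and integrable, and $\psi_u=r\psi_m$. Lemma 3 gives
$$\Delta(2Js)\ge\frac{cJ}{1+\big(\sum_{j=1}^J\varrho(js)\big)^2+\sum_{j=1}^J(js)^{2\beta}\varrho(js)^2}, \tag{6.7}$$
with $c$ independent of $J$ and $s$. For fixed $J$, both sums tend to zero as $s\to\infty$. So $\Delta$ is unbounded, and lemma 2(b) applies. ■

**Proof of theorem 2:**

By lemma 2(a), it suffices to bound $\Gamma(\omega)$ from above and $\Delta(\omega)$ from below for large $\omega$.

ad (a): Use lemma 4(b) with $s=1$. The number $H(1)$ is bounded independently of $g$, since $|r|\ge|\psi_{\tilde g}|$. For the lower bound use (6.7) with $s=s_0$ and $J=\lfloor\omega/(2s_0)\rfloor$. Both sums are then bounded.

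ad (b): Lemma 4 bounds $\Gamma(\omega)$ by constant multiples of $\omega^{\kappa_1}$, of $\omega$ and of $\omega^{\gamma+(1-|\theta|)_+}$. This proves the upper bound. For the lower bound there are two cases.

*1st case: $\gamma\ge1$ or $\theta\ge1$.* Here $\kappa_2=\min(1,\gamma)$ and $\varrho(t)\le Ct^{-\gamma}$. In (6.7) take $J=\lfloor\omega/(2s)\rfloor$, where
$$s=s_0\ \text{ if }\gamma>1,\qquad s=\log\omega\ \text{ if }\gamma=1,\qquad s=\omega^{1-\gamma}\ \text{ if }\gamma<1 .$$
Then $J$ is of order $\omega$, $\omega/\log\omega$ and $\omega^\gamma$, respectively. In each case $\sum_{j\le J}(js)^{-\gamma}$ is bounded, and so is the first sum in (6.7).

The second sum is at most $C\sum_{j\le J}(js)^{-\kappa_1}$. This is bounded if $\kappa_1>1$ or $\kappa_1\ge\gamma$, and it is $O(J\omega^{-\kappa_1})$ if $\kappa_1<1$. In these cases $\Delta(\omega)\ge c\min(J,\omega^{\kappa_1})$. In the remaining case $\kappa_1=1<\gamma$, the sum is $O(\log\omega)$ and $\Delta(\omega)\ge c\,\omega/\log\omega$. These are the required bounds.

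*2nd case: $\gamma<1$ and $0\le\theta<1$.* We use a measure $m$ with a one-sided singularity that offsets the phase of $r$. Put
$$b_1=\frac{\gamma+\theta}2,\qquad b_2=\frac{\gamma-\theta}2,\qquad\rho=\max(0,-b_2).$$
Then $1-2\rho=\kappa_2$ and $\gamma+\rho=\max(\gamma,b_1)<1$. Decreasing $\epsilon$ in (2.5) if necessary, we may assume that $\ell:=\gamma+\rho+\epsilon<1$. Let
$$m=\tfrac12\big(\check G_\rho+\check G_{\rho+\epsilon/2}\big),\qquad u^\circ=\tfrac{c_0}2\,G_{b_1}*\big(\check G_{b_2+\rho}+\check G_{b_2+\rho+\epsilon/2}\big).$$

As $b_1>0$ and $b_2+\rho\ge0$, $u^\circ$ is a nonnegative integrable function. In its second summand both shape parameters are positive, and their sum is $\ell-\epsilon/2$. Restrict the convolution integral of this summand to the range where the smaller gamma variable lies in $[|x|,2|x|]$. This gives
$$u^\circ(x)\ge c|x|^{\ell-\epsilon/2-1},\qquad0<|x|\le1. \tag{6.8}$$

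Consider the remainder
$$\zeta=r\psi_m-\psi_{u^\circ}=\big(r-c_0(1-it)^{-b_1}(1+it)^{-b_2}\big)\psi_m .$$
By (2.5) and (6.1), $\zeta^{(j)}(t)=O(|t|^{-\ell-j})$ for $j=0,1,2$ and large $|t|$. Take an even $\chi\in C_c^\infty(\mathbb R)$ that equals one on a sufficiently long interval around zero. By (6.2), $\chi\zeta=\psi_{v_1}$ with $W(v_1)<\infty$.

Split $(1-\chi)\zeta$ by a smooth dyadic partition of unity. By a direct bound and by two integrations by parts, the piece at $|t|\asymp2^k$, $k\ge0$, has an inverse transform bounded by
$$C2^{k(1-\ell)}\min\{1,(2^kx)^{-2}\}.$$
These bounds are summable in $L_1(\mathbb R)$. So $(1-\chi)\zeta=\psi_{v_2}$ with
$$|v_2(x)|\le C\min\{|x|^{\ell-1},x^{-2}\}.$$

Thus $u=u^\circ+v_1+v_2$ is real and integrable, with $\psi_u=r\psi_m$. By (6.8), $u^\circ+v_2\ge0$ near the origin. Hence $W(u_-)<\infty$. Since $|\psi_m(t)|\sim|t|^{-\rho}/2$ as $|t|\to\infty$, lemma 3 gives
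$$\Delta(\omega)\ge\frac{c\,\omega^{\kappa_2}}{1+\int_1^\omega t^{\kappa_2-\kappa_1-1}\,dt} .$$
The right side is of order $\omega^\kappa$ if $\kappa_1\ne\kappa_2$, and of order $\omega^\kappa/\log\omega$ otherwise. ■

**Proof of theorem 3:**

ad (a): By lemma 2(a), it suffices to prove $\Gamma(\omega)\le C(1+\Delta(\omega))$ for $\omega\ge1$. We need two preliminary facts. The first is
$$\Delta(4\omega)\le12C_0\,\Delta(\omega). \tag{6.9}$$
Indeed, convolution with $F_\omega$ maps twin pairs to twin pairs. For $\tilde f\in\mathcal B_{4\omega}$, lemma 4(a) gives $\|\tilde f\|^2\le12C_0\|\tilde f*F_\omega\|^2$.

The second is that, for $\beta>1/2$,
$$W(w)\le C(\|w\|_\beta+\|xw\|_\beta). \tag{6.10}$$
To see this, write $w=k*w_0$ with $\psi_k(t)=(1+t^2)^{-\beta/2}$ and $\|w_0\|=\|w\|_\beta$. As $\psi_k$ and $\psi_k'$ are square integrable, so is $(1+|x|)k(x)$. The Cauchy–Schwarz inequality gives
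$$|w(x)|^2\le C\int\frac{|w_0(y)|^2}{1+(x-y)^2}\,dy,$$
and hence $\sum_j\sup_{[j,j+1]}|w|^2\le C\|w\|_\beta^2$. Apply this to $w$ and $xw$, and use the Cauchy–Schwarz inequality with the weights $1+j^2$. This proves (6.10).

Now let $u$ be admissible and put $v=u_+/(1+\|u_-\|)$. Since $u_+=u+u_-$ and $(1+t^2)^\beta|r|^2\le K^2$,
$$\int(1+t^2)^\beta|r\psi_v|^2\,dt\le C. \tag{6.11}$$
We localize $v$ by putting $m_y(x)=p(x)v(x+y)\ge0$ for $y\in\mathbb R$. Both $m_y$ and $xm_y$ are integrable. Plancherel's theorem in the variable $y$ gives
$$\int|\psi_{m_y}^{(j)}(t)|^2\,dy=\frac1{2\pi}\int|\psi_p^{(j)}(t-\tau)|^2|\psi_v(\tau)|^2\,d\tau,\qquad j=0,1 .$$
Define
$$A_y=\int_{-2\omega}^{2\omega}|\psi_{m_y}|^2\,dt,\qquad D_y=\int(1+t^2)^\beta|r|^2\big(|\psi_{m_y}|^2+|\psi_{m_y}'|^2\big)\,dt .$$
As $\psi_p$ is supported in $[-1,1]$, we get $\int A_y\,dy\ge c[v]_\omega^2$. For $|t-\tau|\le1$ we have $|r(t)|\le e^K|r(\tau)|$, so (6.11) gives $\int D_y\,dy\le C$.

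Suppose that $[v]_\omega>0$. Then there is a $y$ with $D_y<\infty$ and $A_y>c[v]_\omega^2D_y$. In particular $m_y\ne0$. Rescale $m_y$ to a density $m$, and denote the corresponding quantities by $A$ and $D$. Their ratio is unchanged.

Let $w$ be the real function with $\psi_w=r\psi_m$. By (6.10) and $|r'|\le K|r|$, it is integrable and
$$1=\int w\le W(w)\le CD^{1/2}.$$
Lemma 3 therefore yields $\Delta(4\omega)\ge cA/D\ge c[v]_\omega^2$. This bound is trivial if $[v]_\omega=0$. Since $[u]_\omega/(1+\|u_-\|)\le[v]_\omega+1$, the claim follows from (6.9).

ad (b): Here $r=\psi_\lambda$, so an admissible $u$ satisfies $\|u*\lambda\|\le R$. Lemma 4(a) gives $\Gamma(\omega)\le C/Q_\lambda(\omega)$.

Lemma 3 with $m=F_\omega$ and $u=F_\omega*\lambda\ge0$ gives
$$\Delta(\omega)\ge\frac{c\,\omega}{1+2\omega Q_\lambda(\omega)}\ge\frac{c'}{Q_\lambda(\omega)},\qquad\omega\ge1,$$
because $\omega Q_\lambda(\omega)\ge Q_\lambda(1)>0$. The assertions now follow from lemma 2 and Wiener's theorem on the limit of $Q_\lambda$. ■

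**Proof of theorem 4:**

Here $|r(t)|^2=e^{-\delta t^2}$. Put $s_\delta=(\delta^{-1}\log(1/\delta))^{1/2}$, so that $1\le s_\delta\le1/\delta$. All constants below depend only on $\beta$ and $R$.

For the upper bound take $s=\sqrt\beta\,s_\delta$. The function $y\mapsto\delta y-\beta\log(1+y)$ is convex, so its maximum over $[0,s^2]$ is attained at an endpoint. This gives
$$H(s)\le R^2\max\{1,(\beta\log2)^{-\beta}\}.$$
Use the first bound of lemma 4(b) for $\omega\le s$ and the second for $\omega>s$. We obtain $\Gamma(\omega)\le C(1+\omega/s_\delta)$.

For the lower bound take $s=Ks_\delta$ with a constant $K\ge2$, and let $J=\lfloor\omega/s\rfloor$. If $J\ge1$, let $\tilde f\in\mathcal B_\omega$ be the density (6.6) and put $f=\tilde f*N(0,\delta)$. Then $f*g=\tilde f*\tilde g$.

For $j\ge1$ and $|t-js|\le1$ we have $t\ge js/2$ and $1+t^2\le(2js)^2$. Hence
$$\|f\|_\beta^2\le\|p\|_\beta^2+2\|p\|^2\sum_{j\ge1}(2Kj)^{2\beta}\,\delta^{K^2j^2/4-2\beta}.$$
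If $K=K(\beta)$ is large enough, the series is at most one for all $\delta\le1/2$. Then $\|f\|_\beta^2\le3R^2/4$, so $(f,\tilde f)$ is a twin pair.

Therefore $\Delta(\omega)\ge\frac23\|p\|^2\lfloor\omega/(Ks_\delta)\rfloor$, which also holds if $J=0$. Lemma 2(a) completes the proof. ■
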